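# A Geometric Information Criterion Valid at Degenerate Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanatani's geometric AIC rests on the theorem that the expected residual of a geometric model exceeds the mean fitted residual by 2(dN + n′). The theorem holds at regular configurations in the limit of small noise. We remove both restrictions for semialgebraic models with a compact parameter space, under Gaussian noise of known level in a flat data space. The number dN + n′ is replaced by an explicit statistic, which converges to it in Kanatani's setting. For a correct model, the bias of the new criterion decays faster than every power of the number N of data, and its mean absolute error is O(√N) up to logarithmic factors. Both bounds are uniform in the noise level and the true configuration. We also find the leading term of the correct penalty for fitting algebraic hypersurfaces of excessive degree, under small isotropic noise and for true points in general position on a hypersurface of lower degree. It is given by optimal quantization of the normal distribution. For a conic fitted to distinct collinear points it is 2(1 + 2/π)N rather than 2N.

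**Keywords:** model selection, degeneracy, geometric AIC, expected residual, semialgebraic model, quantization

## 1. Introduction

### 1.1. The Geometric AIC and Degeneracy

A vision system that fits a curve or a motion constraint to noisy points has to decide whether a more special model would serve better. Kanatani (1998) proposed to decide this by the *expected residual* I(S), the mean squared distance, in units of the noise, from the fitted points to an independent repetition of the data. Suppose a d-dimensional manifold with n′ parameters is fitted to N points, leaving the residual J. His main theorem is

$$I(\mathcal S)=E[J]+2(dN+n'),\tag{1}$$

and J + 2(dN + n′) is his *geometric AIC*.

Equation (1) is a first order result. It requires small noise, a smooth manifold, and true points that determine the manifold. The last two conditions can fail at the very degeneracies that the criterion is meant to detect.

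*Example 1.* Let distinct true points lie on a line, and fit a conic. The conic can split into two parallel lines, one on each side of the true line, so that each datum chooses the nearer one. We show that the correct small-noise penalty is 2(1 + 2/π)N + O(√N log N), whereas (1) gives 2(N + 5).

*Example 2.* Let a camera rotate about its optical axis, and fit the epipolar constraint. Every direction of translation agrees with the true points, and the fit takes the one that best suits the noise. We show that the correct small-noise penalty is at least 6N + 2√(N/15), whereas (1) gives 6N + 10.

Thus no count of dimensions and parameters gives the penalty at all configurations. In this paper we compute the penalty from the data. For semialgebraic models and a known noise level, Theorem 1 extends (1) to every noise level and every configuration, with an explicit remainder, and bounds the error of the resulting criterion. Theorem 2 generalizes Example 1 to algebraic hypersurfaces.

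### 1.2. Geometric Fitting vs. Risk Estimation

In statistics, half of I(S) − E[J] is called the degrees of freedom of the fit (Efron 2004). For a weakly differentiable fit, the divergence estimates it without bias (Stein 1981), and Bellec and Zhang (2021) bound the fluctuation of this estimate.

A geometric fit, however, can jump. Hansen and Sokol (2014) proved that for projection onto a closed set the divergence misses a nonnegative singular term, and they left open whether this term can be estimated or bounded. Jump terms are also studied by Tibshirani (2015) and Mikkelsen and Hansen (2018), and Hofmeyr (2020) approximates them for k-means clustering. The generalized AIC of Mitchell et al. (2022) is asymptotically correct at singularities, but its penalty depends on the unknown true parameter. The coupled bootstrap of Oliveira et al. (2021) applies to any fit, but it is unbiased for the risk at an increased noise level.

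Our statistic is a high order version of the finite difference estimates of the divergence (Ye 1998; Ramani et al. 2008), which Deledalle et al. (2014) analyze for Lipschitz fits. Its small bias is elementary. The difficulty is its accuracy, because it adds up the effects of order N refits, and each refit may land on a very different manifold. We prove that the total gain from refitting is only of order √N, up to logarithms. To our knowledge, this accuracy bound and the quantization formula of Theorem 2 are new.

## 2. Geometric Models

### 2.1. Definition

We observe N ≥ 3 points

$$a_\alpha=\bar a_\alpha+\epsilon z_\alpha\in\mathbb R^m,\qquad \alpha=1,\dots,N,$$

where the z_α are independent standard normal vectors and ε > 0 is known. The stacked vectors in ℝ^{mN} are written a, ā, z. We write |·| for the Euclidean norm, e_i and e_{αi} for the coordinate vectors of ℝ^m and ℝ^{mN}, and ‖·‖_p for the L^p norm of a random variable.

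A *model* S consists of a compact semialgebraic parameter space U and a closed semialgebraic set Γ ⊂ ℝ^m × U. Its *members* are the sets S_u = {x : (x, u) ∈ Γ}. From now on u ranges over the parameters with S_u ≠ ∅, and we assume that there is one. Members may be singular, and different parameters may give the same member.

*Example 3.* The real zero sets of the polynomials of degree at most K, with coefficient vectors of unit norm, form a model S^{(K)}. So does the epipolar constraint, with m = 4 and U = S² × SO(3).

We use three standard facts (van den Dries 1998): first order formulas in semialgebraic sets define semialgebraic sets; a semialgebraic family of nonempty sets has a semialgebraic selection; and a bounded semialgebraic function of one variable has one-sided limits.

Let M ⊂ ℝ^{mN} be the set of N-tuples that lie on a common member. It is closed, since U is compact. Put

$$\rho_u(x)=\frac{\operatorname{dist}(x,S_u)^2}{\epsilon^2},\qquad J(a)=\min_u\sum_\alpha\rho_u(a_\alpha)=\frac{\operatorname{dist}(a,M)^2}{\epsilon^2}.$$

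Let û be a semialgebraic choice of minimizer, and π_u(x) a semialgebraic choice of a point of S_u nearest to x. The maximum likelihood estimates are â_α = π_û(a_α). We write

$$J=J(a),\qquad v=(\hat a-\bar a)/\epsilon,\qquad \Lambda=J(\bar a).$$

The model is *correct* if Λ = 0.

We call ā *regular* if all ā_α lie on a member S_ū and the following conditions hold.

1. For each neighborhood W of ū, every member that passes sufficiently close to all the ā_α equals S_u for some u ∈ W.
2. Near ū, the set U is a C¹ manifold of dimension n′. Near each (ā_α, ū), the set Γ is defined by r = m − d equations F_α(x, u) = 0 of class C¹, and ∂_xF_α has rank r.
3. The matrices ∂_uF_α(ā_α, ū), stacked over α, have rank n′.

This is the setting of (1). Condition 3 says that Kanatani's moment matrix has rank n′.

### 2.2. Expected Residual

Let a* be an independent copy of a. The *future residual* of the fit actually obtained is

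$$L=E^*|a^*-\hat a|^2/\epsilon^2=mN+|v|^2,$$

and I(S) = E[L]. Expanding J = |z − v|² gives

$$L=J+2\langle z,v\rangle+(mN-|z|^2),\qquad I(\mathcal S)=E[J]+2E\langle z,v\rangle.\tag{2}$$

Fix an integer ℓ ≥ 1 and put

$$h=\frac1{\ell\sqrt{\log N}},\qquad \theta=\Big(\frac2{\ell\log N}\Big)^{\ell},\qquad \lambda_j=\frac{2(-1)^{j+1}(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\quad(1\le j\le\ell).$$

We move one coordinate of one datum at a time, refit, and form

$$\hat p_\ell=mN-\frac12\sum_{\alpha=1}^N\sum_{i=1}^m\sum_{j=1}^{\ell}\lambda_j\,\frac{J(a+\epsilon jh\,e_{\alpha i})-2J(a)+J(a-\epsilon jh\,e_{\alpha i})}{(jh)^2}.\tag{3}$$

The new criterion is

$$AIC_\ell(\mathcal S)=J+2\hat p_\ell .$$

**THEOREM 1.** *Let S be a model as in Section 2.1. Statements (i) and (ii) hold for all N ≥ 3, ℓ ≥ 1, ε > 0 and ā ∈ ℝ^{mN}.*

*(i) The expected residual satisfies*

$$\big|I(\mathcal S)-E[J]-2E[\hat p_\ell]\big|\le 4mN\big(\sqrt\Lambda+\sqrt{mN}+1\big)\,\theta .$$

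*(ii) With a constant C that depends only on the model,*

$$E\big|AIC_\ell(\mathcal S)-L\big|\le C\sqrt{N+\Lambda}\,\big(\ell\log(2\ell)\log N+\sqrt N\,\theta\big).$$

*(iii) If ā is regular and ε → 0 with N, ℓ and ā fixed, then*

$$E\big|\hat p_\ell-(dN+n')\big|\to0,\qquad I(\mathcal S)-E[J]\to2(dN+n').$$

Our standard choice is ℓ = ⌈log N⌉, for which θ decays faster than every power of N. For a correct model we then have, for every A > 0,

$$E[AIC_\ell]=I(\mathcal S)+O(N^{-A}),\qquad E|AIC_\ell-L|=O\big(\sqrt N(\log N)^2\log\log N\big),\tag{4}$$

uniformly in ε and ā. In Example 1, by contrast, the bias of the geometric AIC is of order N. Part (iii) recovers both Kanatani's theorem and his criterion.

*Remark 1.* Theorem 1 also holds for covariance matrices ε²V_α with known nonsingular V_α. Multiply the αth datum, and the members as seen by it, by V_α^{−1/2}. This matrix becomes one more component of w_α in Proposition 2 below, and the proofs are otherwise unchanged.

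Section 3 prepares the tools, and Section 4 proves the theorem. Throughout, C denotes constants independent of N, ℓ, ε and ā.

## 3. Distance Functions under Gaussian Noise

### 3.1. Differences of the Squared Distance

We have λ_j = ∏_{k≠j} k²/(k² − j²), so the λ_j are the Lagrange weights for extrapolating from the nodes 1², …, ℓ² to 0. Hence

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jj^{2k}=0\quad(1\le k<\ell).\tag{5}$$

Also |λ_j| ≤ 2, because the central binomial coefficient is the largest. Let t run over the 2ℓ shifts ±jh, and give the shift ±jh the weight c_t = λ_j/(jh)². Then

$$|t|\le\tau:=(\log N)^{-1/2}\le1,\qquad\sum_t|c_t||t|\le4\ell(1+\log\ell)\sqrt{\log N}.\tag{6}$$

Define $\omega_t(x)=\int_0^te^{sx-s^2/2}\,ds$.

**PROPOSITION 1.** *Let A ⊂ ℝ^n be closed and nonempty, let f = dist(·, A)², and let π be a measurable choice of nearest point. For a standard normal Z, put φ_i(t) = E f(Z + te_i). Then*

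$$\varphi_i(t)-\varphi_i(0)=2E\big[(Z-\pi(Z))_i\,\omega_t(Z_i)\big],\tag{7}$$

$$\Big|E\langle Z,\pi(Z)\rangle-n+\frac12\sum_{i,t}c_t\big(\varphi_i(t)-\varphi_i(0)\big)\Big|\le2n\big(\operatorname{dist}(0,A)+\sqrt n+1\big)\theta .\tag{8}$$

*Proof:* The function f is locally Lipschitz, and f ≤ |· − π(y)|² with equality at y. So ∇f(y) = 2(y − π(y)) almost everywhere. Shifting the normal density gives

$$\varphi_i'(s)=E[\partial_if(Z+se_i)]=E\big[\partial_if(Z)\,e^{sZ_i-s^2/2}\big].$$

Integration yields (7). Differentiation yields φ_i″(0) = 2 − 2E[Z_iπ_i(Z)], so

$$E\langle Z,\pi(Z)\rangle=n-\tfrac12\sum_i\varphi_i''(0).$$

Further differentiation gives $\varphi_i^{(k+1)}(s)=E[H_k(Z_i)\,\partial_if(Z+se_i)]$, where H_k is the Hermite polynomial with E H_k(Z_i)² = k!. Put B = dist(0, A) + √n + 1. By the Cauchy–Schwarz inequality,

$$|\varphi_i^{(2\ell+2)}(s)|\le2B\sqrt{(2\ell+1)!}\qquad(|s|\le1).$$

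Expand φ_i to degree 2ℓ + 1. By (5), the difference formula gives the exact second derivative of the Taylor polynomial. Therefore

$$\Big|\sum_tc_t(\varphi_i(t)-\varphi_i(0))-\varphi_i''(0)\Big|\le4\ell\,\tau^{2\ell}\,\frac{2B\sqrt{(2\ell+1)!}}{(2\ell+2)!}\le\frac{4B\tau^{2\ell}}{\sqrt{(2\ell)!}}\le4B\theta,$$

where we used (2ℓ)! ≥ (2ℓ/e)^{2ℓ}. Summing over i proves (8). □

We shall apply this proposition both to one datum, with A = (S_u − ā_α)/ε, and to all the data, with A = (M − ā)/ε.

### 3.2. Sums Evaluated at the Fitted Member

Put δ_α(u) = dist(ā_α, S_u)/ε and R(u) = (Σ_α δ_α(u)²)^{1/2}. Since √J ≤ |z| + √Λ,

$$R(\hat u)\le|v|\le2|z|+\sqrt\Lambda .\tag{9}$$

The next bound is a weighted form of the usual Vapnik–Chervonenkis argument.

**PROPOSITION 2.** *Let G(w, u) be a real semialgebraic function. Let w_α and ξ_α ≥ 0 be measurable functions of z_α, and suppose that g_α(u) = G(w_α, u) satisfies*

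$$|g_\alpha(u)|\le\xi_\alpha\,(\delta_\alpha(u)+|z_\alpha|+1)\quad\text{for all }u.$$

*Put ḡ_α(u) = E g_α(u), the expectation being taken with u fixed. Then*

$$E\Big|\sum_\alpha\big(g_\alpha(\hat u)-\bar g_\alpha(\hat u)\big)\Big|\le C\,\big\|\max_\alpha\xi_\alpha\big\|_4\sqrt{(N+\Lambda)\log N},$$

*where C depends only on G and m.*

*Proof:* Put y_α(u) = g_α(u)/(√N + R(u)). For every u, the vector y(u) ∈ ℝ^N has length at most

$$B=\max_\alpha\xi_\alpha\cdot\big(1+|z|/\sqrt N\big),$$

and ‖B‖₂ ≤ C‖max ξ_α‖₄. Let σ_α be independent random signs. Symmetrization (van der Vaart and Wellner 1996, Section 2.3) gives

$$\Big\|\sup_u\Big|\sum_\alpha(y_\alpha(u)-Ey_\alpha(u))\Big|\Big\|_2\le2\Big\|\sup_u\Big|\sum_\alpha\sigma_\alpha y_\alpha(u)\Big|\Big\|_2 .\tag{10}$$

These suprema of jointly Borel functions are universally measurable.

Fix z with B > 0. Consider the N(2N + 1) conditions

$$s\,G(w_\alpha,u)>jB/N\qquad(1\le\alpha\le N,\ |j|\le N)$$

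on the pair (u, s). Each is a fixed Boolean combination of polynomial inequalities of bounded degree in (u, s). A list of p polynomials of bounded degree in k variables realizes O(p^k) sign vectors (Warren 1968; Pollack and Roy 1993). So the conditions realize at most N^V truth patterns, where V depends only on G.

Restrict to s = 1/(√N + R(u)), and choose one u for each pattern that occurs. Two parameters with the same pattern have vectors y that differ by at most B/N in each coordinate, so their signed sums differ by at most B. For each chosen u, Hoeffding's inequality gives

$$P_\sigma\Big(\Big|\sum_\alpha\sigma_\alpha y_\alpha(u)\Big|>xB\Big)\le2e^{-x^2/2}.$$

By the union bound, the supremum has conditional second moment at most CB² log N. Thus (10) is at most C‖B‖₂√(log N).

Finally, (9) gives ‖√N + R(û)‖₂ ≤ C√(N + Λ), and the Cauchy–Schwarz inequality completes the proof. □

In our applications w_α includes ā_α, ε and any shift t among its components. The constant therefore does not depend on them.

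### 3.3. The Limit of Small Noise

Write J_ε(z) = dist(ā + εz, M)²/ε² to display the noise level. The following is the familiar reduction to the tangent cone; compare Mitchell et al. (2022).

**PROPOSITION 3.** *If the model is correct, then J₀(z) = lim_{ε→0} J_ε(z) exists for every z, and*

$$\lim_{\epsilon\to0}\big(I(\mathcal S)-E[J]\big)=2\big(mN-E[J_0]\big).$$

*Proof:* The function ε ↦ J_ε(z) is semialgebraic with values in [0, |z|²], so it has a limit. For s > 0 put

$$\psi(s)=\max_{y\in(M-\bar a)/\epsilon}\big(2s\langle z,y\rangle-|y|^2\big)=s^2\big(|z|^2-J_{s\epsilon}(z)\big).$$

At s = 1 the maximum is attained by v. Hence ψ(s) ≥ ψ(1) + 2(s − 1)⟨z, v⟩, and for 0 < η < 1,

$$\frac{\psi(1)-\psi(1-\eta)}\eta\le2\langle z,v\rangle\le\frac{\psi(1+\eta)-\psi(1)}\eta .\tag{11}$$

Letting ε → 0 and then η → 0 shows that ⟨z, v⟩ → |z|² − J₀(z). Since |⟨z, v⟩| ≤ 2|z|², the claim follows from (2) by dominated convergence. □

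## 4. Expected Residual

### 4.1. Local Dimension

Define the *local dimension* of S_u at the αth true position by

$$d_\alpha(u)=\epsilon^{-1}E\langle z_\alpha,\pi_u(a_\alpha)-\bar a_\alpha\rangle .$$

It equals d if S_u is an affine subspace of dimension d. For two parallel lines in the plane, at distance cε on either side of ā_α, it equals 1 + c√(2/π). The extra term is the cost of choosing a side.

**LEMMA 1.**

$$E\Big|\langle z,v\rangle-\sum_\alpha d_\alpha(\hat u)\Big|\le C\sqrt{N+\Lambda}\,\log N.$$

*Proof:* The function g_α(u) = ε^{−1}⟨z_α, π_u(a_α) − ā_α⟩ satisfies |g_α(u)| ≤ |z_α|(δ_α(u) + 2|z_α|). Apply Proposition 2 with ξ_α = 2|z_α|, noting that ‖max |z_α|‖₄ ≤ C√(log N). □

### 4.2. Effect of Refitting

For a fixed member, the mean change of the residual under a shift is

$$b_{\alpha it}(u)=E\big[\rho_u(a_\alpha+\epsilon te_i)-\rho_u(a_\alpha)\big].$$

The next lemma compares this with the change after refitting. It assumes no stability of û.

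**LEMMA 2.** *For each i and each |t| ≤ τ,*

$$E\Big|\sum_\alpha\big(J(a+\epsilon te_{\alpha i})-J(a)-b_{\alpha it}(\hat u)\big)\Big|\le C|t|\sqrt{(N+\Lambda)\log N}.$$

*Proof:* Consider the two functions

$$g_\alpha(u)=\rho_u(a_\alpha+\epsilon te_i)-\rho_u(a_\alpha),\qquad \tilde g_\alpha(u)=2\epsilon^{-1}\big(a_\alpha-\pi_u(a_\alpha)\big)_i\,\omega_t(z_{\alpha i}).$$

By (7) for one datum, both have mean b_{αit}(u) for each fixed u. Both are of the form required in Proposition 2, if we include the number ω_t(z_{αi}) in w_α.

Since √ρ_u(a_α) ≤ δ_α(u) + |z_α|, we may take ξ_α = 2|t| for the first function and ξ_α = 2|t|e^{τ|z_{αi}|} for the second. With p = 4 log N ≥ 4,

$$\big\|\max_\alpha e^{\tau|z_{\alpha i}|}\big\|_4\le\big(2Ne^{p^2\tau^2/2}\big)^{1/p}=(2N)^{1/p}e^2\le C .$$

Write Δ = |t|√((N + Λ) log N). Proposition 2 gives

$$E\Big|\sum_\alpha(g_\alpha-b_{\alpha it})(\hat u)\Big|\le C\Delta,\qquad E\Big|\sum_\alpha(\tilde g_\alpha-b_{\alpha it})(\hat u)\Big|\le C\Delta .\tag{12}$$

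The member S_û remains a candidate after the shift. Hence the *gain from refitting*

$$\gamma_\alpha=g_\alpha(\hat u)-\big(J(a+\epsilon te_{\alpha i})-J(a)\big)$$

is nonnegative. Now apply (7) to all the data. The nearest point is v, and z_α − v_α = (a_α − π_û(a_α))/ε, so

$$E\big[J(a+\epsilon te_{\alpha i})-J(a)\big]=E[\tilde g_\alpha(\hat u)] .$$

Because the gains have one sign, their sum is controlled by its mean:

$$E\Big|\sum_\alpha\gamma_\alpha\Big|=E\sum_\alpha\big(g_\alpha(\hat u)-\tilde g_\alpha(\hat u)\big)\le2C\Delta,$$

by (12). Together with the first bound of (12), this proves the lemma. □

*Proof of Theorem 1:* (i) Apply (8) with n = mN and A = (M − ā)/ε, for which dist(0, A) = √Λ. Its left side is |E⟨z, v⟩ − E p̂_ℓ|. The claim follows from (2).

(ii) Put

$$\tilde d_\alpha(u)=m-\tfrac12\sum_{i,t}c_t\,b_{\alpha it}(u).$$

By (3), (6) and Lemma 2,

$$E\Big|\hat p_\ell-\sum_\alpha\tilde d_\alpha(\hat u)\Big|\le C\,\ell\log(2\ell)\sqrt{N+\Lambda}\,\log N .$$

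By (8) for one datum, for every u,

$$|\tilde d_\alpha(u)-d_\alpha(u)|\le2m(\delta_\alpha(u)+\sqrt m+1)\theta .$$

Since Σ_α δ_α(û) ≤ √N R(û), inequality (9) gives

$$E\sum_\alpha|\tilde d_\alpha(\hat u)-d_\alpha(\hat u)|\le C\theta\sqrt N\sqrt{N+\Lambda}.$$

These bounds and Lemma 1 control E|p̂_ℓ − ⟨z, v⟩|. The claim follows from (2), because E|mN − |z|²| ≤ √(2mN).

(iii) By condition 2, the equations F_α(x_α, u) = 0, α = 1, …, N, define near (ā, ū) a C¹ manifold of dimension dN + n′. By condition 3, it has no nonzero tangent vector at (ā, ū) whose x-component vanishes. So projection to ℝ^{mN} embeds a neighborhood of (ā, ū). By condition 1, the image coincides with M near ā.

Hence J₀(z) = dist(z, T)², where T is the tangent space of M at ā and dim T = dN + n′. Then E[J₀] = mN − dim T, and Proposition 3 gives the second limit.

Each term J(a + εte_{αi}) = J_ε(z + te_{αi}) of (3) converges to J₀(z + te_{αi}) and is at most (|z| + 1)². Second differences are exact for the quadratic J₀, whose Laplacian is 2(mN − dim T). Since Σλ_j = 1, we obtain p̂_ℓ → dim T in L¹. □

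## 5. Geometric Information Criterion

### 5.1. Model Comparison

Given finitely many models, we select the one with the smallest AIC_ℓ. Its future residual exceeds the smallest future residual by at most 2 max |AIC_ℓ − L|, the maximum being over the models. The mean excess is therefore at most twice the sum of the bounds in Theorem 1(ii). The models need not be nested, correct or regular.

*Remark 2.* Formula (3) uses 2ℓmN refits. If the member S_û is held fixed during the shifts, a single fit suffices. The bound (ii) remains true, with the first inequality of (12) in place of Lemma 2. The refits are needed for our proofs of (i) and (iii).

### 5.2. Limit of Accuracy

For ℓ = ⌈log N⌉, no criterion can improve the power of N in Theorem 1(ii). We use the standard mixture argument (Ingster and Suslina 2003).

**PROPOSITION 4.** *Let m = 1, and let the only member be {0}. For every statistic T(a) there is a configuration with Λ ≤ √N such that E|T − L| ≥ √N/4.*

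*Proof:* Here L = N + Λ. Compare ā = 0 with the mixture in which ā_α = ±εN^{−1/4} with independent fair signs. The two values of L differ by √N. The χ² divergence of the mixture from the first law is

$$\cosh(N^{-1/2})^N-1\le e^{1/2}-1<1,$$

so their total variation distance is less than 1/2. The two mean absolute errors therefore add up to at least √N/2. □

## 6. Curve and Surface Fitting

### 6.1. The Penalty for an Excessive Degree

We now evaluate the penalty for the model S^{(K)} of Example 3. Here d = m − 1, so (1) predicts the leading term 2(m − 1)N.

Let f_1, …, f_s be irreducible real polynomials, no two proportional, with degrees k_i ≥ 1 and Σk_i ≤ K. Let X_i be a compact subset of {f_i = 0, ∇f_i ≠ 0}. Suppose the true positions form s groups, the ith consisting of N_i points of X_i. The model is then correct.

For a standard normal variable ζ, let

$$D_q=\min_{Q\subset\mathbb R,\ \#Q\le q}E\operatorname{dist}(\zeta,Q)^2,\qquad D_0=\infty .$$

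This is the distortion of the optimal q-level quantizer (Lloyd 1982; Max 1960). Its first values are D₁ = 1, D₂ = 1 − 2/π and D₃ ≈ 0.190. The optimal set Q is unique (Trushkin 1982; Kieffer 1983), and hence symmetric about 0. For positive proportions κ = (κ_1, …, κ_s), put

$$D(\kappa)=\min\Big\{\sum_i\kappa_iD_{q_i}\ :\ q_i\in\{1,2,\dots\},\ \sum_iq_ik_i\le K\Big\}.$$

For a single component of degree k, this is D_{⌊K/k⌋}.

**THEOREM 2.** *Fit S^{(K)} to data whose true positions are as above.*

*(a) Suppose that, for each i, a polynomial of degree at most K that is not divisible by f_i vanishes at ā_α for at most ν indices α of the ith group, and that N_i > ν. With κ_i = N_i/N,*

$$\lim_{\epsilon\to0}\big(I(\mathcal S^{(K)})-E[J]\big)=2\big(m-D(\kappa)\big)N+O(\sqrt N\log N+\nu),$$

*where the implied constant depends only on m and K.*

*(b) Fix the f_i and X_i, and let N → ∞ and ε → 0 at any relative rate. Suppose that N_i/N → κ_i > 0 and that the empirical distribution of the ith group converges weakly to μ_i. Suppose that μ_i gives measure zero to the zero set of every polynomial not divisible by f_i. Then, in L¹,*

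$$J/N\to D(\kappa),\qquad L/N\to2m-D(\kappa).$$

For distinct points on plane curves, Bézout's theorem allows ν = K² in (a). Taking K = 2 and one line gives Example 1.

The factor 1 − 2/π is classical for splitting one normal cluster in two (Duda and Hart 1973), and Pollard (1981) studies k-means clustering by the same passage to a population problem that we use next. The work specific to hypersurfaces is to determine how many parallel sheets a polynomial of degree K can lay along each component.

### 6.2. Counting the Sheets

Put Φ(u) = Σ_α Eρ_u(a_α) and Φ* = inf_u Φ(u).

**LEMMA 3.** *For a correct model, E|J − Φ\*| ≤ C√N log N.*

*Proof:* The function g_α(u) = ρ_u(a_α) − ρ_u(ā_α) satisfies |g_α(u)| ≤ |z_α|(2δ_α(u) + |z_α|). Proposition 2 gives E|J − Φ(û)| ≤ C√N log N. Since E[J] ≤ Φ* ≤ Φ(û),

$$E|J-\Phi^*|\le2E(\Phi^*-J)_+\le2E|\Phi(\hat u)-J|.\qquad\square$$

Write Z(P) for the real zero set of P. When i is fixed we drop it, and we write **n**(x) = ∇f(x)/|∇f(x)|. If x_j → x in X and ε_j → 0, then

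$$\epsilon_j^{-1}f(x_j+\epsilon_jy)\to|\nabla f(x)|\,\langle\mathbf n(x),y\rangle\quad\text{locally uniformly in }y\in\mathbb R^m.\tag{13}$$

**LEMMA 4.** *For each component f of degree k and each q ≥ 1, there are nonzero polynomials P_ε of degree at most qk such that*

$$\limsup_{\epsilon\to0}\ \sup_{x\in X}\ \epsilon^{-2}E\operatorname{dist}\big(x+\epsilon z_1,Z(P_\epsilon)\big)^2\le D_q .$$

*Proof:* Let Q be the optimal quantizer. Let P_ε be

$$\prod_{c\in Q,\ c>0}\big(f^2-\epsilon^2c^2|\nabla f|^2\big),$$

multiplied by f if 0 ∈ Q. By the symmetry of Q, its degree is qk, and Z(P_ε) contains the zeros of f − εc|∇f| for every c ∈ Q.

By compactness it suffices to consider sequences x_j → x in X and ε_j → 0. By (13),

$$\epsilon_j^{-1}\big(f-\epsilon_jc|\nabla f|\big)(x_j+\epsilon_jy)\to|\nabla f(x)|\big(\langle\mathbf n(x),y\rangle-c\big)$$

locally uniformly. By the intermediate value theorem, each y with ⟨**n**(x), y⟩ ∈ Q is a limit of points of (Z(P_{ε_j}) − x_j)/ε_j. Hence, for every y ∈ ℝ^m,

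$$\limsup_j\ \epsilon_j^{-1}\operatorname{dist}\big(x_j+\epsilon_jy,Z(P_{\epsilon_j})\big)\le\operatorname{dist}\big(\langle\mathbf n(x),y\rangle,Q\big).$$

The case y = 0 shows that these scaled distances are at most |y| + C for all large j. The reverse Fatou lemma gives the claim. □

**LEMMA 5.** *Let ε_j → 0, and let P_j be nonzero polynomials of degree at most K. There are a subsequence, integers q_i ≥ 0 with Σq_ik_i ≤ K, and polynomials g^{(i)} of degree at most K not divisible by f_i, with the following property. If x ∈ X_i and g^{(i)}(x) ≠ 0, then there is a set Q_x of at most q_i real numbers such that*

$$\liminf_j\ \epsilon_j^{-1}\operatorname{dist}\big(x_j+\epsilon_jy,Z(P_j)\big)\ge\operatorname{dist}\big(\langle\mathbf n(x),y\rangle,Q_x\big)\tag{14}$$

*for all y ∈ ℝ^m and all sequences x_j → x in X_i.*

*Proof:* Fix i. Let 𝒫_n be the space of polynomials of degree at most n, with 𝒫_n = {0} for n < 0. For 0 ≤ l ≤ ⌊K/k⌋, choose a linear complement V_l of f𝒫_{K−(l+1)k} in 𝒫_{K−lk}. No nonzero element of V_l is divisible by f, and 𝒫_K = ⊕_l f^lV_l. Write

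$$P_j=\sum_lf^l\,g_{l,j},\quad g_{l,j}\in V_l,\qquad\beta_j=\max_l\epsilon_j^l\|g_{l,j}\|>0,$$

where ‖·‖ is the norm of the coefficient vector.

Along a subsequence, ε_j^l g_{l,j}/β_j → g_l ∈ V_l, and not all g_l vanish. Let q be the largest index with g_q ≠ 0, and put q_i = q and g^{(i)} = g_q. By (13),

$$\beta_j^{-1}P_j(x_j+\epsilon_jy)\to\sum_{l\le q}g_l(x)\,|\nabla f(x)|^l\,\langle\mathbf n(x),y\rangle^l$$

locally uniformly. If g_q(x) ≠ 0, the limit is a polynomial of degree q in ⟨**n**(x), y⟩. Let Q_x be its set of real roots. Every limit point of zeros of the left side is a zero of the right side, which proves (14).

It remains to bound the degrees. Take a subsequence that serves all i and along which P_j/‖P_j‖ → P_∞ ≠ 0. For l < q,

$$\|g_{l,j}\|=O(\epsilon_j^{\,q-l}\|g_{q,j}\|)=o(\|P_j\|).$$

So the components of P_∞ with l < q vanish, that is, f_i^{q_i} divides P_∞. The f_i are pairwise coprime, and therefore Σq_ik_i ≤ K. □

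*Proof of Theorem 2:* Choose the q_i that attain D(κ), and multiply together the polynomials given by Lemma 4. The product has degree at most K. Hence

$$\Phi^*\le\sum_iN_i\big(D_{q_i}+o(1)\big)\qquad(\epsilon\to0),\tag{15}$$

where o(1) does not depend on N or on the true positions.

For lower bounds, take any sequence ε_j → 0 and polynomials P_j with Φ(P_j) ≤ Φ* + 1/j, and apply Lemma 5. From here on the q_i are those of that lemma. When y is standard normal, the right side of (14) has mean square at least D_{q_i}.

(a) At least N_i − ν points of the ith group satisfy g^{(i)} ≠ 0. Along the subsequence, Fatou's lemma gives

$$\liminf\Phi^*\ge\sum_i(N_i-\nu)D_{q_i}.$$

The left side is finite, so every q_i ≥ 1. The right side is then at least ND(κ) − sν, and s ≤ K. With (15) and Lemma 3, this shows that

$$E[J_0]=ND(\kappa)+O(\sqrt N\log N+\nu).$$

Proposition 3 gives the claim.

(b) Here N also varies with j. By Skorokhod's representation, the empirical distributions of the ith group are the laws of random points x_j that converge almost surely to a point x with law μ_i. Almost surely g^{(i)}(x) ≠ 0. Apply Fatou's lemma jointly to these points and an independent standard normal y. Along the subsequence,

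$$\liminf\Phi^*/N\ge\sum_i\kappa_iD_{q_i}\ge D(\kappa).$$

Every sequence has such a subsequence, so (15) gives Φ*/N → D(κ). By Lemma 3, J/N → D(κ) in L¹.

The same holds when ε is multiplied by 1 ± η. So the outer members of (11), divided by N, converge in L¹ to (2 ∓ η)(m − D(κ)). Letting η → 0 shows that ⟨z, v⟩/N → m − D(κ) in L¹. The limit of L/N follows from (2). □

### 6.3. Selecting the Degree

**COROLLARY 1.** *Assume the conditions of Theorem 2(b), with one component of degree k, and let K ≥ 2k. The following hold with probability tending to one.*

1. *S^{(k)} has a smaller future residual than S^{(K)}.*
2. *The geometric AIC prefers S^{(K)}, whether ε is known or is estimated from the residual of S^{(K)} as in Kanatani (1998, eq. (37)).*
3. *AIC_ℓ, with ℓ = ⌈log N⌉ and known ε, prefers S^{(k)}.*

*Proof:* Put q = ⌊K/k⌋, so that D_q ≤ 1 − 2/π < 1. Theorem 2(b) and (4) give the following limits in probability.

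| | S^{(k)} | S^{(K)} |
|---|---|---|
| J/N | 1 | D_q |
| geometric AIC / N | 2m − 1 | 2m − 2 + D_q |
| L/N and AIC_ℓ/N | 2m − 1 | 2m − D_q |

This proves all the claims for known ε. With estimated ε, the model S^{(k)} is preferred only if the ratio of its residual to that of S^{(K)} is below 1 + O(1/N). The ratio tends to 1/D_q > 1. □

*Remark 3.* The first row shows that any criterion of the form J + penalty fails in the same way if its two penalties differ by o(N). This includes the geometric MDL (Kanatani 2004) when log(1/ε) = o(N). It also shows that the usual estimate of ε² from the larger model is asymptotically too small by the factor D_q.

## 7. 3-D Motion Analysis

A degeneracy can invalidate (1) even when the members through the true points are smooth. It is enough that their tangent spaces differ at many points.

**PROPOSITION 5.** *Suppose that two members contain all the true positions and are d-dimensional C¹ manifolds near them. Let Π_α and Π′_α be the orthogonal projections onto their tangent spaces at ā_α. Then, with the Frobenius norm,*

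$$\lim_{\epsilon\to0}\big(I(\mathcal S)-E[J]\big)\ge2dN+\Big(\frac2{15}\sum_\alpha\|\Pi_\alpha-\Pi'_\alpha\|_F^2\Big)^{1/2}.$$

*Proof:* Put Y = Σ_α |z_α − Π_αz_α|², and define Y′ likewise. Both have mean (m − d)N, and J₀ ≤ min(Y, Y′). Thus

$$E[J_0]\le(m-d)N-\tfrac12E|Y-Y'|.$$

The difference W = Y − Y′ has the form Σ_k b_k(ζ_k² − 1), with independent standard normal ζ_k. Hence

$$EW^2=2\sum_kb_k^2=2\sum_\alpha\|\Pi_\alpha-\Pi_\alpha'\|_F^2,\qquad EW^4=48\sum_kb_k^4+3(EW^2)^2\le15(EW^2)^2.$$

Hölder's inequality gives E|W| ≥ (EW²/15)^{1/2}. Now apply Proposition 3. □

In two-view analysis, a datum is a pair of image points **x** = (x, y, 1)ᵀ and **x**′ = (x′, y′, 1)ᵀ. The members are defined by det(**x**, **h**, **Rx**′) = 0, where **h** is the direction of translation and **R** the rotation.

If the camera only rotates about its optical axis, the true points satisfy **x** = **Rx**′. The choices **h** = e₁ and **h** = e₂ then give two hyperplanes of ℝ⁴ that contain all the true points and have orthogonal normals. So ‖Π_α − Π′_α‖²_F = 2 for every α, and the limiting penalty is at least 6N + 2√(N/15). This proves Example 2. The bias of the geometric AIC is thus unbounded in N for this motion, whereas AIC_ℓ satisfies (4).

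## 8. Concluding Remarks

### 8.1. Summary

For semialgebraic models with compact parameter space and a known Gaussian noise level, the formula for the expected residual extends to all noise levels and all configurations once dN + n′ is replaced by the statistic (3). For correct models the bias is smaller than every power of 1/N. The general accuracy bound has the optimal power of N, and the criterion reduces to the geometric AIC in the regular small-noise limit. For hypersurfaces of excessive degree, under the conditions of Theorem 2, the penalty per datum is determined by an optimal allocation of quantizer levels to the components of the true hypersurface.

### 8.2. Remaining Issues

We have assumed that ε is known. Remark 3 shows that it cannot safely be estimated from the residual of a degenerate model, and we have not constructed a substitute. The results concern global minimizers and flat data spaces, and we have made no numerical experiments.

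A logarithmic gap remains between Theorem 1(ii) and Proposition 4. Our bound also does not guarantee the correct ordering of two models whose future residuals differ by less than that bound.
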